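# A Symmetry Argument for Separating Bayesian Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Azari Soufiani, Parkes, and Xia showed that the Bayesian estimator of the Condorcet model is an anonymous, neutral, monotone, polynomial-time voting rule. They also showed that, for some ground truth, it keeps disagreeing with the Kemeny rule and the Mallows estimator however many votes are cast. We give a simpler and complete proof of this result, for every dispersion and every number $m\ge5$ of alternatives. The separation follows from a rotational symmetry and a change to one edge of the majority graph. No pairwise probability is calculated, and no Kemeny order is identified. We also give short proofs of the companion results, including a hardness reduction with no weighted gadget.

## 1 Introduction

When votes are noisy observations of a ground truth, it is natural to elect the alternative that is most likely to be best. Azari Soufiani, Parkes, and Xia [1] derived two such rules from statistical decision theory. The rule $f_B^1$ comes from the Mallows model, whose ground truth is a linear order. The rule $f_B^2$ comes from the Condorcet model, whose ground truth may have cycles. Their main result concerns the second rule.

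**Main theorem** ([1]). *The rule $f_B^2$ satisfies anonymity, neutrality, and monotonicity, and is computable in polynomial time for rational dispersion. For every $m\ge5$ there is a ground truth of the Condorcet model such that, for every dispersion, $f_B^2$ differs from both $f_B^1$ and the Kemeny rule with probability bounded away from zero as the number of votes grows. The latter two rules agree asymptotically almost surely under every ground truth.*

The difficulty lies in the separation, for which [1] sketches the case $m=5$. The sketch asserts that ten expected majority margins are positive. It then confines each observed margin to a prescribed range and asserts which order is Kemeny-optimal there. To complete it, one must analyze the vote distribution for every dispersion, solve the resulting Kemeny problem, and extend the analysis to larger $m$. This raises a question: *can the rules be separated without knowing either the expected margins or the Kemeny order?*

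We show that they can. In large elections, $f_B^2$ elects the alternative whose pairwise defeats have the least total weight. Symmetry makes five alternatives tie on this count. Take any Kemeny order. The second of the five in this order is defeated by some alternative ranked below it. Weakening that defeat keeps the order optimal, but it puts the second alternative ahead of the first on total defeats. The central limit theorem turns this perturbation into an event of non-vanishing probability.

The main theorem consists of Theorems 2, 4, and 7 below. We prove all eight theorems of [1], with the numbering of its arXiv version. Table 1 lists the changes.

| Result | Argument in [1] | Argument here |
|---|---|---|
| Separation (Theorem 7) | Sketch for $m=5$ with ten prescribed margins | One edge perturbed, all $m\ge5$ at once |
| Agreement (Theorems 6–8) | Separate arguments for the rules | One gap estimate |
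| Hardness (Theorem 3) | Weighted gadget and replication | Two extra votes and replication |
| Normative properties (Theorems 1, 2) | Separate calculations for the rules | One joint proof |

*Table 1: The two sets of proofs.*

**Related work.** The idea of electing the most probable best alternative is due to Young [12], and Procaccia, Reddi, and Shah [8] developed it for the Mallows model. Elkind and Shah [3] found the product formula for $f_B^2$ independently of [1]. The rule that minimizes total defeats is Tideman's [9]. Xia [10] continued the study of the Condorcet criterion for Bayesian estimators, and we claim no priority for the slightly wider range of dispersions in Theorem 1.

The closest work is [1], whose sketch is the only earlier argument for the separation that we know. From it we take the five-alternative ground truth, the approximation of $f_B^2$ by total defeats, and the use of adjacent swaps to obtain a nondegenerate central limit theorem. The monotonicity argument, the shape of the majority counterexample, and replication in the hardness proof also come from there. Cutting the space of elections by hyperplanes is an established method; see Mossel, Procaccia, and Rácz [7] and Xia [11]. Lemma 3 is a standard exchange argument (compare [2]), and cancelling pairs of votes go back to McGarvey [6]. Our contribution is the symmetry and perturbation argument of Lemma 4, together with the shorter reduction.

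We use only two kinds of outside results: the classical limit theorems of probability and, for Theorem 3 alone, the hardness of Kemeny winner determination.

## 2 Preliminaries

Let $\mathcal C=\{c_1,\dots,c_m\}$ be the alternatives, with $m\ge2$. Write $\mathcal B$ for the tournaments on $\mathcal C$ and $\mathcal L\subseteq\mathcal B$ for the linear orders. An alternative is the *top* of a tournament if it beats all others. A *profile* $P$ is a list of $n$ linear orders, called votes. For $T\in\mathcal B$, let $d(P,T)$ count the pairwise disagreements between $T$ and the votes.

Let $X$ be the space of real functions $x$ on ordered pairs of distinct alternatives with $x(a,b)=-x(b,a)$. We use the coordinates $x(c_i,c_j)$, $i<j$, and their standard inner product. A tournament $T$ is identified with the vector having $T(a,b)=1$ whenever $a\succ_T b$. The *weighted majority graph* of $P$ is $w_P=\sum_{V\in P}V$, and its entries are the *margins*. Then

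$$
\langle T,x\rangle=\sum_{a\succ_T b}x(a,b),\qquad
d(P,T)=\frac n2\binom m2-\frac12\langle T,w_P\rangle .
$$

A *Kemeny order* of $x\in X$ is a linear order $V$ maximizing $\langle V,x\rangle$. Let $\mathrm{Kem}(x)$ be the set of tops of these orders. Define also

$$
s_c(x)=\sum_{b\ne c}\max\{x(b,c),0\},\qquad g(x)=\arg\min_c s_c(x).
$$

Thus $s_c$ is the total weight of the defeats of $c$. For a profile, $\mathrm{Kem}(P)$ and $g(P)$ mean $\mathrm{Kem}(w_P)$ and $g(w_P)$.

A voting rule $r$ assigns a nonempty set of winners to each profile. We consider the following properties.

- *Anonymity* and *neutrality*: the rule respects renaming of voters and of alternatives, respectively.
- *Monotonicity*: a winner still wins after being raised in some votes.
- *Majority criterion*: an alternative that tops more than half of the votes is the sole winner.
- *Condorcet criterion*: an alternative with a positive margin over every other is the sole winner.
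- *Consistency*: $r(P_1\cup P_2)=r(P_1)\cap r(P_2)$ whenever the right side is nonempty.

## 3 The Framework

Fix a dispersion $0<\varphi<1$. The parameter space is $\Theta_1=\mathcal L$ in the Mallows model and $\Theta_2=\mathcal B$ in the Condorcet model. As in [1], the prior is uniform and the likelihood of $\theta$ is $\varphi^{d(P,\theta)}$ times a constant independent of $\theta$. The posterior probability of $\theta\in\Theta_i$ is therefore proportional to its *weight*

$$
\varphi^{-\langle\theta,w_P\rangle/2}. \tag{1}
$$

Let $\pi_P^i(c)$ be the posterior probability that $c$ is the top of $\theta\in\Theta_i$.

A decision is a nonempty set $D\subseteq\mathcal C$, and its loss is the fraction of its members that are not the top of $\theta$. Its Bayesian risk is

$$
R_B(P,D)=1-\frac1{|D|}\sum_{c\in D}\pi^i_P(c).
$$

The optimal decisions are thus the nonempty subsets of

$$
f_B^i(P)=\arg\max_c\pi_P^i(c),
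$$

and this set is the outcome of the *Bayesian estimator*.

Votes *generated from* $W\in\mathcal B$ are independent linear orders with

$$
\Pr(V\mid W)\propto\varphi^{-\langle W,V\rangle/2}\qquad(V\in\mathcal L). \tag{2}
$$

This is the Condorcet model restricted to linear votes, the variant studied in [1]. When $W\in\mathcal L$, it is the Mallows distribution.

## 4 Normative Properties of the Estimators

We treat the two rules together, using the product formula of Theorem 5. The proof of that formula depends only on (1).

**Theorem 1.** *For every $\varphi$, the rule $f_B^1$ satisfies anonymity, neutrality, and monotonicity, and violates consistency. For $\varphi>1/2$, and so for $\varphi>1/\sqrt2$, it violates the majority and Condorcet criteria.*

**Theorem 2.** *For every $\varphi$, the rule $f_B^2$ satisfies anonymity, neutrality, and monotonicity. It violates consistency and the majority and Condorcet criteria.*

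**Proof:** Anonymity and neutrality are immediate from (1).

**Monotonicity.** Raise $c$ by one place in one vote. Every parameter with top $c$ has its weight multiplied by $1/\varphi$, and no weight is multiplied by more. So if $c$ was a winner, it remains one.

**Majority and Condorcet criteria.** Fix an order $R$ of $\mathcal C\setminus\{b,c\}$. Take $k+1$ votes $c\succ b\succ R$ and $k$ votes $b\succ R\succ c$. Both criteria require $c$ to be the sole winner. All margins of $c$ equal $1$, and $b$ has margin $2k+1$ over each member of $R$.

In the Mallows posterior, moving $c$ down one place multiplies the weight by $\varphi$. Hence the position of $c$ is independent of the order of the others, and $\pi_P^1(c)=1/S$ with $S=1+\varphi+\dots+\varphi^{m-1}$. If $b$ is not first among the others, moving it there multiplies the weight by at least $\varphi^{-(2k+1)}$. So $\pi_P^1(b)\to1-1/S$ as $k\to\infty$. For $\varphi>1/2$, choose $m$ with $S>2$. Then $b$ beats $c$ for large $k$.

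In the Condorcet posterior, Theorem 5 gives $\pi_P^2(c)=(1+\varphi)^{1-m}$ and $\pi_P^2(b)\to\varphi/(1+\varphi)$. Again $b$ beats $c$ if we take first $m$ and then $k$ large.

**Consistency.** On three alternatives, every tournament with a top is a linear order, so $f_B^1=f_B^2$. Let $P_1=(abc,bca,cab)$ and $P_2=(abc,bac)$. By symmetry all three alternatives win in $P_1$, and by Theorem 5 the winners in $P_2$ are $a$ and $b$. The union $P$ has $w_P(a,b)=w_P(a,c)=1$ and $w_P(b,c)=3$. Therefore

$$
\frac{\pi_P^2(a)}{\pi_P^2(b)}=\frac{(1+\varphi^{-1})(1+\varphi^3)}{(1+\varphi)^2}=\varphi^{-1}-1+\varphi>1,
$$

and $b$ does not win in $P$. $\square$

## 5 Computational Complexity

The problem *Better Bayesian Decision* asks whether $R_B(P,D_1)\le R_B(P,D_2)$ for given $P,D_1,D_2$. The problem *Optimal Bayesian Decision* asks whether a given $D$ minimizes $R_B(P,\cdot)$.

We reduce from *Kemeny Winner*: given a profile $P$ and an alternative $c$, is $c\in\mathrm{Kem}(P)$? This problem is complete under polynomial-time many-one reductions for $\mathsf P_{||}^{\mathsf{NP}}$, the class of problems solvable in polynomial time with parallel queries to $\mathsf{NP}$ [4]. It remains so for profiles of three linear orders [5, Theorem 2].

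**Theorem 3.** *For every fixed $\varphi$, both decision problems are $\mathsf P_{||}^{\mathsf{NP}}$-hard in the Mallows model.*

**Proof:** Given $(P,c)$, let $P'$ consist of $2m$ copies of $P$ and two further votes. These two votes put $c$ first and rank the other alternatives in opposite orders. If $V$ has $j(V)$ alternatives above $c$, then

$$
d(P',V)=2m\,d(P,V)+2j(V)+\binom{m-1}2,\qquad 0\le 2j(V)<2m .
$$

So the Kemeny orders of $P'$ are those Kemeny orders of $P$ that place $c$ highest. If $c\in\mathrm{Kem}(P)$, all of them have top $c$. Otherwise none does.

Let $Q$ consist of $t$ copies of $P'$, where $t=O(m^2)$ is even and $\varphi^t<1/m!$. In the posterior for $Q$, every non-optimal order has at most $\varphi^t$ times the weight of an optimal one. Hence

$$
c\in\mathrm{Kem}(P)\ \Rightarrow\ \pi_Q^1(c)>\tfrac12,\qquad
c\notin\mathrm{Kem}(P)\ \Rightarrow\ \pi_Q^1(c)\le(m-1)!\,\varphi^t<\tfrac1m .
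$$

The posterior probabilities sum to $1$. Thus $c\in\mathrm{Kem}(P)$ is equivalent to optimality of $\{c\}$ for $Q$, and also to $R_B(Q,\{c\})\le R_B(Q,\mathcal C)$. $\square$

The comparison problem stays hard when both decisions are singletons. Add an alternative $z$, placed first in half of the $t$ copies and last in the other half. Its margins vanish, so its posterior position is uniform and independent of the order of the others. Then $\{c\}$ is at least as good as $\{z\}$ exactly when $\pi_Q^1(c)\ge1/m$.

**Theorem 4.** *For rational $\varphi$, both decision problems are in $\mathsf P$ in the Condorcet model, and $f_B^2$ is computable in polynomial time.*

This follows from the next formula, whose factors are rationals with polynomially many bits.

**Theorem 5.** *In the Condorcet model,*

$$
1-R_B(P,\{c\})=\pi_P^2(c)=\prod_{b\ne c}\frac1{1+\varphi^{w_P(c,b)}} .
$$

**Proof:** The weight (1) is a product over pairs, and a tournament orients its pairs freely. So the orientations are independent under the posterior. With $w=w_P(c,b)$, the orientation $c\succ b$ has probability $\varphi^{-w/2}/(\varphi^{-w/2}+\varphi^{w/2})=1/(1+\varphi^w)$. $\square$

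## 6 Asymptotic Comparisons

Fix $m$ and $\varphi$. Let $P_n$ consist of $n$ votes generated from $W\in\mathcal B$. Write $w_n=w_{P_n}$, and let $\mu\in X$ be the expectation of one vote. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to $1$ as $n\to\infty$.

Let $\Lambda$ be the finite set of nonzero linear forms on $X$ with coefficients in $\{-1,0,1\}$. A *chamber* is a nonempty set obtained by prescribing a strict sign for every form in $\Lambda$. There are finitely many chambers, each is an open convex cone, and their union is dense in $X$.

**Lemma 1.** *On each chamber, $\mathrm{Kem}$ and $g$ are constant and single-valued. There is $M=M(m,\varphi)>0$ such that $f_B^1(P)=\mathrm{Kem}(P)$ and $f_B^2(P)=g(P)$ whenever $|\ell(w_P)|>M$ for all $\ell\in\Lambda$.*

**Proof:** For distinct linear orders $V,V'$, the form $\langle V-V',x\rangle/2$ belongs to $\Lambda$. On a chamber every pair has a fixed loser, and the pair contributes only to that loser's score $s$. So for $a\ne c$, the difference $s_a-s_c$ agrees there with a form in $\Lambda$. It is a nonzero form because the pair $\{a,c\}$ contributes. This proves the first claim.

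Choose $M$ with $\varphi^{-M}>\max\{m!,2^m\}$, and let $P$ satisfy the hypothesis. By (1), the Kemeny order has more than $m!$ times the weight of any other order. It therefore carries more than half of the Mallows posterior, and $f_B^1(P)=\mathrm{Kem}(P)$. Next, $\max\{1,u\}\le1+u\le2\max\{1,u\}$ for $u>0$, so Theorem 5 gives

$$
\varphi^{-s_c(w_P)}\le 1/\pi_P^2(c)\le 2^{m-1}\varphi^{-s_c(w_P)} .
$$

The scores of distinct alternatives differ by more than $M$. Hence $f_B^2(P)=g(P)$. $\square$

**Lemma 2.** *(i) For every $M>0$, a.a.s. $|\ell(w_n)|>M$ for all $\ell\in\Lambda$. (ii) If $\mu$ lies in the closure of a chamber $\Gamma$, then $\liminf_n\Pr(w_n\in\Gamma)>0$.*

**Proof:** No nonzero linear form is constant on $\mathcal L$. Indeed, take a pair with nonzero coefficient and two orders that differ only by an adjacent swap of that pair. Since every order has positive probability, a vote has nonsingular covariance. By the central limit theorem, $G_n=(w_n-n\mu)/\sqrt n$ converges in distribution to a Gaussian vector $G$ with positive density on $X$.

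(i) The event $|\ell(w_n)|\le M$ confines $\ell(G_n)$ to an interval of length $2M/\sqrt n$. Its probability tends to $0$, because the distribution functions of $\ell(G_n)$ converge uniformly to the continuous distribution function of $\ell(G)$. Take a union bound over $\Lambda$.

(ii) The vector $\mu$ weakly satisfies the strict inequalities defining $\Gamma$. So $G_n\in\Gamma$ implies $w_n=n\mu+\sqrt n\,G_n\in\Gamma$. As $\Gamma$ is open and nonempty, $\liminf_n\Pr(G_n\in\Gamma)\ge\Pr(G\in\Gamma)>0$. $\square$

Say that a nonempty set $A\subseteq\mathcal C$ *dominates* in $x\in X$ if $x(a,z)>0$ for all $a\in A$ and $z\notin A$. In that case $\mathrm{Kem}(x)\subseteq A$. Indeed, an order with top outside $A$ is improved by swapping its highest member of $A$ with the alternative just above it.

**Lemma 3.** *If $A$ dominates in $W$, then $A$ dominates in $\mu$.*

**Proof:** Let $a\in A$ and $z\notin A$. Given $V$ with $a$ above $z$, exchange $a$ and $z$ to obtain $V'$. Summing over the alternatives $u$ between them, we have

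$$
\tfrac12\langle W,V-V'\rangle=W(a,z)+\sum_u\bigl(W(a,u)+W(u,z)\bigr)\ge1,
$$

since each bracket contains a term equal to $1$. By (2), $V$ is more likely than $V'$. The exchange is a bijection between the orders with $a\succ z$ and those with $z\succ a$, so $\mu(a,z)>0$. $\square$

**Theorem 6.** *If $W$ is a linear order with top $c$, then a.a.s. $\mathrm{Kem}(P_n)=f_B^1(P_n)=f_B^2(P_n)=\{c\}$.*

**Proof:** By Lemma 3 and the law of large numbers, $\{c\}$ dominates in $w_n$ a.a.s. Then $\mathrm{Kem}(P_n)=g(P_n)=\{c\}$. Apply Lemmas 1 and 2(i). $\square$

We now turn to the separation.

**Theorem 7.** *For every $W\in\mathcal B$ and every $\varphi$, a.a.s. $f_B^1(P_n)=\mathrm{Kem}(P_n)$.*

*For every $m\ge5$ there is $W\in\mathcal B$ such that, for every $\varphi$, there is $\epsilon>0$ with*

$$
\Pr\bigl(f_B^2(P_n)\ne f_B^1(P_n)\ \text{and}\ f_B^2(P_n)\ne\mathrm{Kem}(P_n)\bigr)\ge\epsilon
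$$

*for all sufficiently large $n$.*

**Proof:** The first statement follows from Lemmas 1 and 2(i).

For the second, let $A=\{c_1,\dots,c_5\}$. In $W$, let each $c_i\in A$ beat $c_{i+1}$ and $c_{i+2}$ (indices modulo $5$) and every alternative outside $A$. Orient the remaining pairs arbitrarily. The rotation $c_i\mapsto c_{i+1}$ of $A$, fixing all other alternatives, preserves $W$. It therefore preserves the distribution (2) and its mean $\mu$.

Call $x\in X$ *split* if it has a unique Kemeny order and the top of that order is not in $g(x)$. The split points form an open set.

**Lemma 4.** *There are split points arbitrarily close to $\mu$.*

**Proof:** Choose an arbitrarily small $\alpha>0$ such that $\nu=\mu+\alpha W$ has no zero coordinate. This excludes only finitely many $\alpha$. The vector $\nu$ is invariant under the rotation, so all members of $A$ have the same score $s$ at $\nu$. The ten pairs within $A$ produce ten defeats, and these are also shared equally. Thus each member of $A$ loses in $\nu$ to exactly two others in $A$.

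Let $V$ be any Kemeny order of $\nu$. By Lemma 3, $A$ dominates in $\nu$, so the top $c$ of $V$ lies in $A$. Let $a$ be the next member of $A$ in $V$. Since $a$ loses to two members of $A$, it loses to some $b\in A$ other than $c$. By the choice of $a$, this $b$ is below $a$ in $V$.

Obtain $y\in X$ from $\nu$ by lowering the margin $\nu(b,a)$ by an arbitrarily small $\beta$, with $0<\beta<\nu(b,a)$. The value of $V$ rises by $\beta$, and no order gains more. So $V$ is a Kemeny order of $y$. The score of $a$ falls by $\beta$ and that of $c$ is unchanged. So $s_a(y)<s_c(y)$.

Finally, for $\gamma>0$ the order $V$ is the unique Kemeny order of $y+\gamma V$. For small $\gamma$ the inequality $s_a<s_c$ persists, and this point is split. $\square$

The split points are an open set and the chambers have dense union. Hence $\mu$ is a limit of split points that lie in chambers. As there are finitely many chambers, one chamber $\Gamma$ contains a split point and has $\mu$ in its closure. By Lemma 1, $\mathrm{Kem}$ and $g$ choose different single winners throughout $\Gamma$. By Lemma 2(ii), $\liminf_n\Pr(w_n\in\Gamma)=2\epsilon$ for some $\epsilon>0$. By Lemmas 1 and 2(i), a.a.s. $f_B^1(P_n)=\mathrm{Kem}(P_n)$ and $f_B^2(P_n)=g(P_n)$. The theorem follows. $\square$

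The last step also establishes the approximation on which the experiments of [1] rely.

**Theorem 8.** *For every $W\in\mathcal B$ and every $\varphi$, a.a.s. $f_B^2(P_n)=g(P_n)$.*

## 7 Conclusions

The separation uses only three facts about the votes. Every order has positive probability, the mean is invariant under a rotation of five alternatives, and those five dominate in the mean. It therefore holds for every vote distribution with these properties. The number five enters at one point: it gives each of these alternatives two defeats, so that one defeat avoids the Kemeny winner. Our argument does not evaluate the limiting probability of disagreement, and it would be interesting to determine how that probability depends on $\varphi$.
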